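# The Largest and the Best Weight for $\ell_1-\alpha\ell_2$-minimization with Cumulative Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the $\ell_2$ norm can be subtracted from the $\ell_1$ norm when the measurement matrix is only known to satisfy the cumulative coherence condition $\mu_1(k-1)<1$. For all $k\ge 2s$ we find the exact largest weight $\alpha$ for which $\ell_1-\alpha\ell_2$-minimization recovers every $s$-sparse vector with every such matrix. It is $\sqrt{2+2\sqrt{1-1/s}}$ when $k=2s$, and $\sqrt k$ when $k\ge 27s/11$. For a signal with $s$ independent standard Gaussian nonzero entries, we show that $\alpha=\sqrt{s/(2\ln 2)}$ is almost surely asymptotically optimal. It lowers the order $k$ needed for the worst matrix from $2s$ to $(1.5219\ldots+o(1))s$. For such signals and noiseless data, any fixed ratio $k/s>1.6841$ is reached with the weight $0.4\sqrt s$ by a number of linear programs independent of $s$.

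**Keywords:** $\ell_1-\alpha\ell_2$-minimization, Cumulative Coherence, Sparse Signal, Sharp Threshold.

## 1 Introduction

In compressed sensing, a sparse vector $x\in R^n$ is to be found from data $y\in R^m$ with $\|y-Ax\|_2\le\epsilon$. We study the model

$$\min_{z\in R^n}\ R_\alpha(z):=\|z\|_1-\alpha\|z\|_2\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon, \tag{1}$$

where $\alpha\ge0$. The weight $\alpha=0$ gives $\ell_1$-minimization, and $\alpha=1$ gives $\ell_1-\ell_2$-minimization [12].

Recovery conditions in terms of the cumulative coherence $\mu_1$ were obtained for $\alpha=0$ by Tropp [9] and by Li and Chen [6], and for $\alpha=1$ by Xie, Zhang and Xie [11]. Analyses of the weighted model, such as [2], assume $\alpha\le1$. In that range, a theorem of Tran and Webster [8] shows that the null space property of $\ell_1$-minimization suffices for exact recovery. Their argument needs a nonnegative penalty that increases with each $|z_i|$, and both properties fail for $\alpha>1$.

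Weights above one were proposed on numerical grounds by Lou, Osher and Xin [7], and they arise in algorithms for $\ell_1/\ell_2$-minimization [10]. We know of no sharp recovery condition for them. We therefore ask: under a cumulative coherence condition, how large may $\alpha$ be, and which $\alpha$ is best?

Theorem 1 answers the first question. For $k\ge2s$, the condition $\mu_1(k-1)<1$ guarantees the recovery of all $s$-sparse vectors if and only if $\alpha$ is at most

$$\alpha^*=\alpha^*(s,k):=\min_{p\in\{0,1,\dots,s-1\}}\frac{k-2p}{\sqrt{k-2\sqrt{p(k-s)}}}. \tag{2}$$

Theorem 2 answers the second question for Gaussian amplitudes as $s\to\infty$. Here $\ell_1$-minimization needs $k=2s$, and a bounded weight saves at most $O(\sqrt s)$. The best weight is of order $\sqrt s$, and it raises the guaranteed sparsity from $0.5k$ to about $0.657k$. Theorem 3 obtains a smaller constant-factor gain with the standard difference of convex functions algorithm, in the noiseless case. For $\alpha=1$, Yin and Xin [13] showed that this algorithm is at least as good as $\ell_1$-minimization in uniform recovery.

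The idea of exploiting the amplitudes is known for other methods. Decay relaxes coherence conditions for greedy algorithms [4]. The amplitude density near zero governs the gain of reweighted $\ell_1$-minimization for Gaussian matrices [5].

Section 2 contains definitions and lemmas, Section 3 the theorems, and Section 4 the conclusion.

**Notations:** $[n]=\{1,\dots,n\}$ and $v_+=\max(v,0)$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Every measurement matrix is real, with columns $A_i$ of unit $\ell_2$ norm. The letter $k$ denotes an integer with $k\ge2$. Vectors are padded with zeros when necessary.

## 2 Preliminary

**Definition 1 ([9])** *For $r\in[n-1]$, the cumulative coherence of $A$ is*

$$\mu_1(r)=\max\Big\{\sum_{j\in T}|\langle A_i,A_j\rangle|:\ T\subset[n],\ |T|=r,\ i\notin T\Big\}.$$

The function $\mu_1(r)$ is nondecreasing, and $\mu_1(r)/r$ is nonincreasing.

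**Definition 2** *The order $k_\alpha(x)$ is the least $k$ with the following property: for every matrix $A$, of any size, with $\mu_1(k-1)<1$, the vector $x$ is the unique solution of (1) with $y=Ax$ and $\epsilon=0$.*

The property then holds for all larger $k$. Our sufficient conditions all come from the inequality

$$R_\alpha(x+h)>R_\alpha(x)\qquad\text{whenever}\quad\|h\|_1>k\|h\|_\infty. \tag{3}$$

The first lemma adapts the classical largest-entry argument for mutual coherence [3].

**Lemma 1** *Suppose that $\mu_1(k-1)<1$, that $\|y-Ax\|_2\le\epsilon$, and that (3) holds. Then (1) has a solution, and every solution $\overline x$ satisfies*

$$\|\overline x-x\|_\infty\le\frac{2\epsilon}{1-\mu_1(k-1)},\qquad\|\overline x-x\|_2\le\frac{2\sqrt k\,\epsilon}{1-\mu_1(k-1)}. \tag{4}$$

*Moreover, $\mu_1(k-1)<1$ alone implies $\|h\|_1>k\|h\|_\infty$ for every nonzero $h\in\ker A$.*

**Proof:** Let $h\ne0$ satisfy $\|h\|_1\le k\|h\|_\infty$, and choose $i$ with $|h_i|=\|h\|_\infty$. The numbers $|h_j|/|h_i|$, $j\ne i$, lie in $[0,1]$ and have sum at most $k-1$. They therefore form a convex combination of $0$–$1$ vectors with at most $k-1$ ones. Hence

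$$\|Ah\|_2\ge|\langle A_i,Ah\rangle|\ge(1-\mu_1(k-1))\|h\|_\infty .$$

This proves the last assertion.

If $z$ is feasible and $R_\alpha(z)\le R_\alpha(x)$, then $h=z-x$ satisfies $\|Ah\|_2\le2\epsilon$, and $\|h\|_1\le k\|h\|_\infty$ by (3). Since $\|h\|_2^2\le\|h\|_1\|h\|_\infty$, the bounds (4) hold for $z$. These points $z$ form a nonempty compact set, so a solution exists. □

The next lemma perturbs the regular simplex, the standard extremal example for coherence conditions (compare [1]).

**Lemma 2** *Suppose that $h$ has exactly $k$ nonzero entries, all of the same modulus, and that $R_\alpha(x+h)<R_\alpha(x)$. Then there is a matrix with $\mu_1(k-1)<1$ for which $x$ does not solve (1) with $y=Ax$ and $\epsilon=0$.*

**Proof:** After padding, permuting and changing signs of coordinates, $n\ge k+1$ and $h=t(1,\dots,1,0,\dots,0)$. For $0<\delta<1$, let $W$ be the symmetric matrix of size $k+1$ with zero diagonal and

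$$W_{ij}=\frac{1-\delta^2/k}{k-1}\quad(i\ne j,\ i,j\le k),\qquad W_{i,k+1}=\frac\delta k\quad(i\le k).$$

The positive vector $g=(1,\dots,1,\delta)$ satisfies $Wg=g$, so the nonnegative matrix $W$ has spectral radius one. Thus $I-W$ is the Gram matrix of unit vectors $A_1,\dots,A_{k+1}$. Take the remaining columns orthonormal and orthogonal to these.

All entries of $W$ are below $1/(k-1)$, so $\mu_1(k-1)<1$. Finally, $Ag=0$, and $R_\alpha(x+tg)<R_\alpha(x)$ for small $\delta$ by continuity. □

For $v\ge0$, put $q(v)=\lfloor v\rfloor+(v-\lfloor v\rfloor)^2$. Taking $p=0$ in (2) shows that $\alpha^*\le\sqrt k$. We also note that

$$k-2\sqrt{p(k-s)}=(s-p)+\big(\sqrt{k-s}-\sqrt p\big)^2. \tag{5}$$

**Lemma 3** *Let $k\ge2s$, $p\in\{0,\dots,s\}$, $j=s-p$ and $M\in[0,p]$. Reading $M/\sqrt p$ as $0$ when $p=0$, we have*

$$N(p,M):=\sqrt{j+\Big(\sqrt{q(k-j-M)}-\frac M{\sqrt p}\Big)^2}\le\frac{k-2M}{\alpha^*}. \tag{6}$$

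**Proof:** Between consecutive integers, $\sqrt{q(k-j-M)}$ is convex in $M$. It is also at least $\sqrt{k-s}\ge M/\sqrt p$. So $N(p,\cdot)$ is convex on each such interval, and we may assume that $M$ is an integer.

If $M=0$, then $N=\sqrt k$ and (6) holds. If $M\ge1$, then

$$N(p,M)^2=k-M+\frac{M^2}p-2M\sqrt{1+\frac{k-s-M}p}$$

is convex in $1/p$. It is therefore enough to treat $p=M$ and $p=s$. For $p=M<s$, inequality (6) follows directly from (2). It remains to bound

$$N=N(s,M)=\sqrt{k-M}-M/\sqrt s,\qquad 1\le M\le s.$$

Put $d=k-2s$. If $d\ge s/4$, then $1/\sqrt s\ge3/(2\sqrt k)$. Together with $\sqrt{k-M}\le\sqrt k-M/(2\sqrt k)$, this gives $N\le(k-2M)/\sqrt k$, as required.

Now let $d<s/4$. If $s=1$, then $k=2$, $M=1$ and $N=0$, so assume $s\ge2$. For any $r\ge1$ with $k/s\ge2r^2/(2r-1)$, the arithmetic–geometric mean inequality gives

$$N\le\frac{k+r^2s-(1+2r)M}{2r\sqrt s}\le\frac{1+2r}{4r\sqrt s}(k-2M).$$

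The choice $r=1$ is always allowed, and it proves (6) if $(\alpha^*)^2\le16s/9$. The choice $r=5/4$ is allowed when $d\ge s/12$, and it proves (6) if $(\alpha^*)^2\le100s/49$.

If $d=0$, the term $p=s-1$ of (2) gives $(\alpha^*)^2\le2+2\sqrt{1-1/s}\le16s/9$. If $d\ge1$, the term $p=s-\lceil d/2\rceil$ and (5) give

$$(\alpha^*)^2\le\frac{(d+2\lceil d/2\rceil)^2}{\lceil d/2\rceil}\le8d+1 .$$

This is less than $s$ when $d<s/12$. Otherwise it is less than $2s$, because $4d\le s-1$. In every case one of the two choices of $r$ applies. □

## 3 Main result

We begin with the recovery of all $s$-sparse vectors. No method achieves this for every matrix with $\mu_1(k-1)<1$ when $k<2s$. Indeed, the $2s$ vertices of a centered regular simplex sum to zero and have $\mu_1(k-1)=(k-1)/(2s-1)<1$. Theorem 1 settles all other cases.

**Theorem 1** *Let $s\ge1$ and $k\ge2s$.*

*(i) Suppose that $0\le\alpha\le\alpha^*(s,k)$ and $\mu_1(k-1)<1$. If $x$ is $s$-sparse and $\|y-Ax\|_2\le\epsilon$, then (1) has a solution, and every solution satisfies (4). In particular, recovery is exact when $\epsilon=0$.*

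*(ii) If $\alpha>\alpha^*(s,k)$, there are an $s$-sparse $x$ and a matrix with $\mu_1(k-1)<1$ such that $x$ does not solve (1) with $y=Ax$ and $\epsilon=0$.*

**Proof:** (i) By Lemma 1, it suffices to prove (3). After scaling $x$ and $h$ together and changing signs of coordinates, we may assume

$$x\ge0,\qquad\|h\|_1=k,\qquad\|h\|_\infty<1.$$

Let $S$ be a set of size $s$ containing the support of $x$. Put $P=\{i\in S:h_i<0\}$, $J=S\setminus P$, $p=|P|$ and $j=|J|$.

We separate the part of $x$ that $h$ cancels. Set $c_i=\min(x_i,|h_i|)$ on $P$ and $c_i=0$ elsewhere, and put

$$M=\|c\|_1,\qquad w=x-c,\qquad e=h+c.$$

Then $M\le p$, $M<s$, $x+h=w+e$ and $|e_i|=|h_i|-c_i$. The products $w_ie_i$ vanish outside $J$ and are nonnegative on $J$. Therefore

$$\|x+h\|_1-\|x\|_1=k-2M>0,\qquad\langle w,e\rangle\le\sqrt j\,\|w\|_2. \tag{7}$$

The vector $(|e_i|)$ lies in the polytope $\{v\in[0,1]^n:\sum v_i=k-M\}$. Each vertex of this polytope has squared norm $q(k-M)$. Each vertex also has an entry equal to one, since $k-M\ge1$. As $\|e\|_\infty<1$, strict convexity gives

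$$\|e\|_2^2<q(k-M)=j+q(k-j-M).$$

Using this, (7) and $w,c\ge0$, we get

$$\|x+h\|_2^2<(\|w\|_2+\sqrt j)^2+q(k-j-M),\qquad\|x\|_2^2\ge\|w\|_2^2+(M/\sqrt p)^2 .$$

The triangle inequality in $R^2$ and Lemma 3 now yield

$$\|x+h\|_2-\|x\|_2<N(p,M)\le\frac{k-2M}{\alpha^*}.$$

Together with (7), this proves (3).

(ii) Let $p$ attain the minimum in (2). Put $j=s-p$ and $U=\sqrt p/(\sqrt{k-s}-\sqrt p)$, and take

$$x=(\underbrace{U,\dots,U}_{j},\underbrace{1,\dots,1}_{p},\underbrace{0,\dots,0}_{k-s}),\qquad h=(\underbrace{1,\dots,1}_{j},\underbrace{-1,\dots,-1}_{p},\underbrace{1,\dots,1}_{k-s}).$$

Let $D$ be the square root of (5). Then $\|x\|_2=UD$ and $\|x+h\|_2=(U+1)D$, so

$$R_\alpha(x+h)-R_\alpha(x)=k-2p-\alpha D<0.$$

Lemma 2 supplies the matrix. □

**Corollary 1** *We have $\alpha^*(s,2s)=\sqrt{2+2\sqrt{1-1/s}}$, and $\alpha^*(s,k)=\sqrt k$ whenever $k\ge27s/11$.*

**Proof:** For $k=2s$, the square of the $p$th term of (2) is $2(s-p)(1+\sqrt{p/s})$. This is below $4$ only for $p=s-1$.

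For general $k$ and $p\ge1$, the $p$th term is at least $\sqrt k$ exactly when $4p(k-p)^2\le k^2(k-s)$. The left side is at most $16k^3/27$, so this holds when $k\ge27s/11$. □

**Remark 1** For $\alpha\le1$, exact recovery also follows from the last assertion of Lemma 1 combined with [8]. The content of Theorem 1 is the exact range beyond one.

Both conditions of [11] fall under the theorem. The first implies $\mu_1(3s-1)<1$, so it permits every $\alpha\le\sqrt{3s}$. The second implies $(1+C)\mu_1(s+l-1)\le1$, where $C=(\sqrt s+1)/(\sqrt b-1)$ and $l,b$ are positive integers with $2l\le b\le4l$. If $l\ge s$, this gives $\mu_1(2s-1)<1$ at once. If $l<s$, the same conclusion follows from $\mu_1(2s-1)\le(2-l/s)\mu_1(s+l-1)$ and $C>\frac12\sqrt{s/l}>1-l/s$.

We turn to individual signals, for which orders below $2s$ are possible. The next lemma bounds $k_\alpha(x)$ from both sides.

**Lemma 4** *Let $x$ have support $S$ of size $s$, and suppose that its nonzero entries do not all have the same modulus. Put*

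$$u_i=\frac{\alpha|x_i|}{\|x\|_2},\qquad\Lambda_\alpha(x)=\sum_{i\in S}\max(u_i,2-u_i).$$

*(a) For every $\alpha\ge0$, we have $k_\alpha(x)\ge\Lambda_\alpha(x)\ge2s-\alpha\sqrt s$.*

*(b) Inequality (3) holds if $0<\alpha\le\sqrt k$ and*

$$k\Big(1-\frac\tau2\Big)>\Lambda_\alpha(x)-\sum_{i\in S}\Big(2-\frac{u_i}2\Big)\Big(1-\frac{u_i}\tau\Big)_+\qquad\text{for all }\tau\in(0,1]. \tag{8}$$

**Proof:** We may assume $x\ge0$. Write $\Lambda=\Lambda_\alpha(x)$, so that $\Lambda=s+\sum_{i\in S}|1-u_i|>s$.

(a) Let $k=\lceil\Lambda\rceil-1\ge s$. On $S$, set $g_i=1$ if $u_i\ge1$ and $g_i=-1$ otherwise. Outside $S$, give $g$ exactly $k-s$ nonzero entries, all equal to one. The right derivative of $R_\alpha(x+tg)$ at $t=0$ is

$$k-s+\sum_{i\in S}(1-u_i)g_i=k-\Lambda<0.$$

Lemma 2 gives $k_\alpha(x)>k$, which is the first inequality. The second follows from $\sum u_i\le\alpha\sqrt s$.

(b) Scale so that $\|x\|_2=\alpha$, that is, $x_i=u_i$. Given $h$ as in (3), put $t=\|h\|_1/k>\|h\|_\infty$ and $\lambda=\min(1,1/t)$. From $\alpha\|z\|_2\le\frac{\alpha^2}{2\lambda}+\frac\lambda2\|z\|_2^2$ we obtain

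$$R_\alpha(x+h)-R_\alpha(x)\ge kt\Big(1-\frac{\lambda t}2\Big)+\sum_{i=1}^n\phi(x_i,h_i)-\frac{\alpha^2(1-\lambda)^2}{2\lambda}, \tag{9}$$

where

$$\phi(u,v)=|u+v|-u-\lambda uv-\frac\lambda2v^2-\Big(1-\frac{\lambda t}2\Big)|v|.$$

For $u\ge0$, the function $\phi(u,\cdot)$ is concave between consecutive points of the list $-t,\,-\min(u,t),\,0,\,t$. Its minimum over $[-t,t]$ is thus attained at one of them.

- If $u\ge t$, the values at these points are $-(2-\lambda u)t$, $0$ and $-\lambda ut$.
- If $u<t$, they are $-2u+\lambda ut$, $-2u+\lambda u(u+t)/2$, $0$ and $-\lambda ut$. The second is the smallest, because $\lambda t\le1$.

In both cases,

$$\phi(u,v)\ge-t\max(\lambda u,2-\lambda u)+\Big(2-\frac{\lambda u}2\Big)(t-u)_+\qquad(|v|\le t).$$

The right side vanishes at $u=0$. Substitute this bound into (9), and call the resulting lower bound $B(t)$.

For $t\le1$, the inequality $B(t)>0$ is (8) with $\tau=t$. For $t\ge1$, using $\alpha^2=\sum u_i^2$, we find

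$$B(t)=\frac{(k-\alpha^2)t}2+\alpha^2-\sum_{i\in S}u_i-\sum_{i\in S}\frac{u_i}2\max\Big(1,\frac{u_i}t\Big).$$

This is nondecreasing in $t$, so $B(t)\ge B(1)>0$. □

From now on, $\xi_1,\xi_2,\dots$ are independent standard Gaussian variables, and $x=x^{(s)}$ has nonzero entries $\xi_1,\dots,\xi_s$ in arbitrary positions. By Definition 2, the matrix may depend on $x$. Let $X=|\xi_1|$, and put

$$L(a)=E\max(aX,2-aX),\qquad a_*=\frac1{\sqrt{2\ln2}}.$$

**Theorem 2** *(i) For each $a\in[0,a_*]$, almost surely $k_{a\sqrt s}(x)/s\to L(a)$ as $s\to\infty$.*

*(ii) Almost surely,*

$$\lim_{s\to\infty}\ \min_{\alpha\ge0}\frac{k_\alpha(x)}s=L(a_*)=2\,\mathrm{erf}\big(\sqrt{\ln2}\big)=1.5219\ldots$$

*Thus $\alpha=a_*\sqrt s$ is asymptotically optimal, even among weights chosen with knowledge of $x$.*

**Proof:** Let $\beta=EX=\sqrt{2/\pi}$. The distribution function $F$ of $X$ has density $\beta e^{-v^2/2}$. For $a>0$ and $\theta=1/a$, direct integration gives

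$$L(a)=2F(\theta)+a\beta(2e^{-\theta^2/2}-1),\qquad E\,X(\theta-X)_+=\beta\theta-F(\theta). \tag{10}$$

Hence $L'(a)=\beta(2e^{-\theta^2/2}-1)$. So $L$ is minimized at $a_*$, with value $2F(1/a_*)=2\,\mathrm{erf}(\sqrt{\ln2})$.

Put $X_i=\sqrt s\,|\xi_i|/\|x\|_2$. By the strong law of large numbers and the Glivenko–Cantelli theorem, almost surely the mean of the $X_i$ tends to $\beta$, and their empirical distribution function tends uniformly to $F$. We work on this event. Integrating over level sets gives

$$\sup_\varphi\Big|\frac1s\sum_{i=1}^s\varphi(X_i)-E\varphi(X)\Big|\to0, \tag{11}$$

where $\varphi$ ranges over all nonincreasing functions from $[0,\infty)$ to $[0,2]$.

*Lower bounds.* Since $\max(u,2-u)=u+2(1-u)_+$, we have $\Lambda_{a\sqrt s}(x)/s\to L(a)$ uniformly for $a\in[0,3]$. For large $s$ and all $a>3$, we have $\Lambda_{a\sqrt s}(x)/s\ge\frac3s\sum X_i>2$. Lemma 4(a) now gives the lower bounds in both (i) and (ii).

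*Upper bounds.* Only (i) needs proof, and the case $a=0$ follows from Theorem 1. Fix $a\in(0,a_*]$, and put $V=aX$. We claim that

$$E\Big(2-\frac V2\Big)\Big(1-\frac V\tau\Big)_+\ge\frac\tau2L(a)\qquad(0<\tau\le1). \tag{12}$$

Let $f$ be the density of $V$. The left side of (12), divided by $\tau$, equals

$$\int_0^1\Big(2-\frac{\tau v}2\Big)(1-v)f(\tau v)\,dv.$$

Since $f$ is decreasing, this is nonincreasing in $\tau$. It is therefore enough to check $\tau=1$.

As $L(a)=EV+2E(1-V)_+$, the case $\tau=1$ reads $L(a)\ge2EV+E\,V(1-V)_+$. By (10), this is equivalent to

$$G(\theta):=\Big(2\theta+\frac1\theta\Big)F(\theta)+2\beta e^{-\theta^2/2}-4\beta\ge0.$$

For $\theta\ge1$ we have $G'(\theta)=(2-\theta^{-2})F(\theta)+\beta\theta^{-1}e^{-\theta^2/2}>0$. At $\theta_*=1/a_*=1.1774\ldots$,

$$G(\theta_*)=\Big(2\theta_*+\frac1{\theta_*}\Big)F(\theta_*)-3\beta>3.2\cdot0.76-3\cdot0.8>0 .$$

Since $\theta\ge\theta_*$, this proves (12).

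Now fix $\eta>0$, and let $k=\lceil(L(a)+\eta)s\rceil$ and $\alpha=a\sqrt s$. Then $k\ge s>\alpha^2$. Divide (8) by $s$ and replace the empirical means by expectations. By (12), the resulting inequality holds with margin at least $\eta/2$ for every $\tau$. By (11), the replacement error tends to zero uniformly in $\tau$. So (8) holds for all large $s$, and Lemmas 4(b) and 1 give $k_\alpha(x)\le k$. □

The proof establishes (3). Hence the noise bounds (4) also hold with $\alpha=a\sqrt s$ and $k=\lceil(L(a)+\eta)s\rceil$, almost surely for all large $s$.

Theorem 2 concerns global solutions of a nonconvex problem. We finally show that a constant-factor gain can be computed. The difference of convex functions algorithm [7, 12] solves the linear programs

$$z^{j+1}\in\arg\min\{\|z\|_1-\alpha\langle v^j,z\rangle:\ Az=y\}, \tag{13}$$

where $v^0=0$ and $v^j=z^j/\|z^j\|_2$ for $j\ge1$. Formula (10) gives $L(0.4)=1.6840\ldots$.

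**Theorem 3** *Fix $\eta\in(0,0.01]$, and let $\alpha=0.4\sqrt s$ and $k=\lceil(L(0.4)+\eta)s\rceil$. Almost surely, the following holds for all large $s$. For every $A$ with $\mu_1(k-1)<1$ and $y=Ax$, the iteration (13) is well defined, and $z^j=x$ for all $j\ge2+100\ln(1/\eta)$.*

**Proof:** Put $a=0.4$. Normalize so that $x\ge0$ and $\|x\|_2=\sqrt s$, which makes the $X_i$ the nonzero entries of $x$. For large $s$ we have $1.68\le k/s\le1.71$.

By Lemma 1, $y\ne0$, and $\|h\|_2\le\|h\|_1/\sqrt k$ on $\ker A$. Since $\alpha<\sqrt k$, each program (13) has a solution, and all its solutions are nonzero. Put $t_j=\|z^j-x\|_1/k$. Then

$$\|z^j-x\|_\infty\le t_j,\qquad\|z^j-x\|_2\le\sqrt k\,t_j .$$

For $0<t\le1/2$, the inequality $e^{-v}\ge1-v$ gives

$$E(2-aX)(1-X/t)_+\ge\beta t\Big(1-\frac{at}6-\frac{t^2}{12}\Big)\ge0.75\,t. \tag{14}$$

*The first step.* Optimality gives $0\ge\|z^1\|_1-\|x\|_1\ge kt_1-2\sum\min(X_i,t_1)$. If $t_1\ge1/2$, it follows that

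$$\frac2s\sum_{i=1}^s(1-2X_i)_+\le2-\frac ks\le0.32.$$

For large $s$, this contradicts (11) and (14) with $t=1/2$. Thus $t_1<1/2$.

*Later steps.* Suppose that $t_j\le1/2$ and $t:=t_{j+1}>0$. Put $h=z^{j+1}-x$ and $\Delta=v^j-x/\sqrt s$.

The angle $\gamma$ between $z^j$ and $x$ is less than $\pi/2$ and satisfies $\sin\gamma\le\sqrt{k/s}\,t_j$. Hence $\cos\gamma>3/4$, and

$$\|\Delta\|_2=\frac{\sin\gamma}{\cos(\gamma/2)}\le1.07\sqrt{k/s}\,t_j. \tag{15}$$

For $u\ge0$ and $|v|\le t$, checking the points $v=-t,\,-\min(u,t),\,0,\,t$ shows that

$$|u+v|-u-auv\ge|v|-t\,\omega_t(u),\qquad\omega_t(u):=\max\{au,\ (2-au)\min(u/t,1)\}.$$

Optimality in (13) gives $\|x+h\|_1-\|x\|_1-a\langle x,h\rangle\le\alpha\langle\Delta,h\rangle$. Apply the last bound to each coordinate, divide by $st$, and use (15). This yields

$$\frac ks\le\frac1s\sum_{i=1}^s\omega_t(X_i)+a\sqrt{k/s}\,\|\Delta\|_2\le\frac1s\sum_{i=1}^s\omega_t(X_i)+0.74\,t_j. \tag{16}$$

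Let $t'=\min(t,1/2)$. Since $\omega_t$ is nonincreasing in $t$,

$$\omega_t(u)\le\omega_{t'}(u)=\max(au,2-au)-(2-au)(1-u/t')_+ .$$

By (11) and (14), the empirical mean in (16) is at most $L(a)-0.75t'+\eta/2$ for large $s$, uniformly in $t$. Therefore

$$0.75\min(t_{j+1},1/2)+\eta/2\le0.74\,t_j\qquad\text{whenever }t_{j+1}>0 .$$

It follows that $t_{j+1}\le0.99\,t_j$, and that $t_{j+1}=0$ once $t_j\le\eta/2$. By induction $t_j\le0.99^{j-1}/2$, which is at most $\eta/2$ for $j\ge1+100\ln(1/\eta)$. None of the requirements on $s$ depends on $A$ or $j$, so the theorem follows. □

## 4 Conclusion

For $k\ge2s$, the weights that recover all $s$-sparse vectors with all matrices satisfying $\mu_1(k-1)<1$ form exactly the interval $[0,\alpha^*(s,k)]$. This interval always extends beyond the usual weight one. For Gaussian amplitudes, an asymptotically best weight is $\sqrt{s/(2\ln2)}$, and it increases the guaranteed sparsity by about 31% over both $\ell_1$- and $\ell_1-\ell_2$-minimization.

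These thresholds are sharp over the whole class of matrices, and a particular matrix may do better. We proved an algorithmic guarantee at the weight $0.4\sqrt s$. Whether (1) can be solved efficiently at the best weight, down to the order $(1.5219\ldots)s$, is not settled here.
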